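\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Hb}{\bar H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\gap}{gap}

\title{Controllability of Coarsely Measured Modular Networks:\\ Minimax Limits Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the group average controllability of a strongly modular linear network can be estimated from a coarse summary. The network is a stochastic block model with $n$ nodes and density $\rho$, and the summary records the edge counts between $m$ equal groups that cover it. Following Ghoroghchian, Anguluri, Dasarathy and Draper, we assume that each community contains at least one whole group. Unlike them, we allow arbitrarily weak coupling between communities. Consider a fixed number $K\ge3$ of communities, a positive definite connection matrix, well-conditioned parameters, polynomially many groups, and $n^{-1/2}\log^2n\le\rho\le1/2$. We prove that the minimax $\ell_1$ error has order $\min\{1,\sqrt{m\rho\log n}\}$ when $m\rho\le c\log n$, and order $\sqrt\rho$ when $m\rho\ge C\log n$. Sparse networks therefore have a band of intermediate resolutions at which no estimator is uniformly consistent, although consistency is possible at both coarser and finer resolutions. For dense networks, overlap between groups and communities prevents uniform consistency at every resolution, even if all parameters are known. We also find the exact order of improvement due to a spectral gap, up to an explicit size of the gap. A polynomial-time estimator attains all these rates.
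\end{abstract}

\section{Introduction}

This paper concerns the limits of inferring the controllability of a network from low-resolution measurements. In brain imaging, one observes the total connectivity between regions but not the connections between neurons, and one wishes to know how much influence each region has on the dynamics. Ghoroghchian, Anguluri, Dasarathy and Draper \cite{GADD} formalized this problem for linear dynamics on a stochastic block model (SBM). They proposed a reduced-order estimator and a learning-based estimator, and gave upper bounds on the errors of both. In their simulations, more measurements and denser networks help. The learning-based estimator also tolerates imperfect \emph{synchronization}, that is, groups that overlap several communities.

The bounds of \cite{GADD} fix the connection matrix up to scale, and they degenerate as the coupling between communities vanishes. Weak coupling is a natural case to consider, since brain networks are modular \cite{SB}. It is also a delicate one. The system matrix is normalized by its spectral radius plus a constant. Controllability is therefore concentrated on those modules whose leading eigenvalue is within $O(1)$ of the largest, while the eigenvalues themselves have order $n\rho$.

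Our goal is to determine how far guarantees of this kind can be extended to weakly coupled networks, by any estimator. We keep the target, the loss and the pure-node assumption of \cite{GADD}. Our scaling, conditioning and coverage assumptions are listed in Section~\ref{sec:prelim}. Under these assumptions we obtain the following results, where $g$ is the gap between the two largest eigenvalues of the mean network.

\begin{enumerate}
\item In Section~\ref{sec:upper}, we modify the learning-based estimator by adding a rounding step and a variance correction. Up to an additive $O((n\rho)^{-1/2})$, its error is $O(\sqrt{m\rho\log n}/(1+g))$. When $m\rho\ge C\log n$, this improves to $O(\sqrt{\rho\omega}/(1+g))$, where $\omega$ is a synchronization term from \cite{GADD}.

\item In Section~\ref{sec:lower}, we show that the first bound is optimal when $m\rho\le c\log n$, including its logarithm and up to the same additive term. We construct a perfectly synchronized model that cannot be distinguished from models with slight overlap and different controllability.

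\item Also in Section~\ref{sec:lower}, we prove a lower bound matching the second bound. It holds even for an estimator that knows every parameter. Thus the cost of overlap cannot be removed by better learning. Together, the bounds give the minimax rate, which is not monotone in either $m$ or $\rho$.
\end{enumerate}

For example, take $\rho=n^{-1/4}$ and impose no gap. The minimax error has order $n^{-1/16}\sqrt{\log n}$ with $n^{1/8}$ groups, order $1$ with $n^{1/4}$ groups, and order $n^{-1/8}$ with $n^{3/8}$ groups.

\subsection{Related work}

\textit{Inference from coarse graphs}: The coarsened SBM was introduced in \cite{GDD} for community recovery and applied to controllability in \cite{GADD}. The latter paper has no lower bound that applies to all estimators. Recent work on aggregated relational data, in which each individual node reports its counts to groups, studies community recovery \cite{DW} and minimax estimation of link probabilities \cite{Tseng}. Our data are aggregated at both ends of each edge, and our target depends on the realized graph.

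\textit{Mixed membership}: The spectral step of our estimator comes from \cite{MSC,PSU} and relies on \cite{GV}. The closest lower bound is that of Noskov and Panov \cite{NP}. They show that the connection matrix of a mixed-membership graph is harder to estimate when pure nodes are scarce, and they also debias eigenvalues using degrees. In our problem the memberships are multiples of $1/r$, where $r$ is the group size. This constraint causes the jump in the rate. The logarithm comes from hiding the location of one pure node, by the mixture method of sparse detection \cite{IS}.

\textit{Nearly tied eigenvalues}: F\"uredi and Koml\'os \cite{FK} found the constant shift and the Gaussian fluctuation of the top eigenvalue of a random matrix. Both effects matter here. The sensitivity of a nearly degenerate leading eigenvector is familiar from double-well potentials \cite{Simon}, and concentration results for eigenvector centrality exclude it by a gap assumption \cite{Das}. We determine how much of this sensitivity coarse data can resolve.

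\medskip\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A symmetric matrix $J$ has eigenvalues $\lambda_1(J)\ge\lambda_2(J)\ge\cdots$, and $\gap(J)=\lambda_1(J)-\lambda_2(J)$. The operator $\diag$ extracts a diagonal, $\Diag$ builds a diagonal matrix, and $^+$ denotes the pseudoinverse. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $K,\epsilon,\alpha,\kappa$ introduced below. All statements are for $n$ sufficiently large in terms of these parameters.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{The stochastic block model and coarse measurements}

The $n$ nodes are divided into $K$ communities of sizes $n_1,\dots,n_K$, with indicator matrix $P\in\{0,1\}^{K\times n}$. Put $N=\Diag(n_1,\dots,n_K)$. Distinct nodes in communities $k$ and $l$ are joined independently with probability $Q_{kl}$. The adjacency matrix $A$ is symmetric with zero diagonal.

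The nodes are also divided, deterministically, into $m$ groups $\mathcal K_1,\dots,\mathcal K_m$ of size $r\ge2$. Thus $n=mr$ and coverage is full. The $i$-th row $w_i$ of $W\in\mathbb R^{m\times n}$ is the indicator of $\mathcal K_i$ divided by $r$. We observe
\[
\At=WAW^\T .
\]
The entry $\Phi_{ik}$ of $\Phi=WP^\T$ is the fraction of group $i$ that lies in community $k$. The group is \emph{pure} if $\Phi_{ik}=1$ for some $k$. We measure overlap by a term that appears in \cite[Theorem 1]{GADD},
\[
\omega=\|N/n-\Phi^\T\Phi/m\|_{\max}.
\]
It vanishes exactly when all groups are pure.

\subsection{Dynamics and controllability}

Fix $\epsilon>0$ and put $A_{\rm nom}=A/(\epsilon+\lambda_1(A))$. When group $i$ is actuated, the state obeys $x[t+1]=A_{\rm nom}x[t]+\Diag(w_i)u[t]$. The average controllability $\theta_i$ of the group is the trace of the infinite-horizon Gramian of this system. Summing the geometric series gives
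\[
r\theta_i-1=\frac1r\sum_{u\in\mathcal K_i}F_{uu},\qquad F=(I-A_{\rm nom}^2)^{-1}-I .
\]
As in \cite{GADD}, the target is the profile $\pi=(r\theta-\mathbf 1)/\|r\theta-\mathbf 1\|_1$ and the loss is the $\ell_1$ distance. We take $\pi$ to be uniform if $A=0$.

\subsection{Problem statement}

Fix $K\ge3$, $\alpha>0$, and a constant $\kappa>0$ that is sufficiently small in terms of $K$.

\begin{assump}[\textbf{Scaling}]\label{a1}
$m\ge n^\alpha$ and $n^{-1/2}\log^2n\le\rho\le1/2$.
\end{assump}
\begin{assump}[\textbf{Conditioning}]\label{a2}
$0\le Q_{kl}\le\rho$ for all $k,l$, $\;Q\succeq\kappa\rho I$, and $\Phi^\T\Phi\succeq\kappa mI$.
\end{assump}
\begin{assump}[\textbf{Pure groups}]\label{a3}
Every community contains a pure group.
\end{assump}

Assumption~\ref{a1} is in force throughout. Its lower bound on $\rho$ is that of \cite{GADD} up to the logarithmic factor. Assumption~\ref{a3} is their pure-node assumption. Put
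\[
\Lambda=n\rho,\qquad \nu=\sqrt{m\rho\log n},\qquad \Hb=N^{1/2}QN^{1/2}.
\]
Assumption~\ref{a2} gives $n_k\ge\kappa n$. Hence the eigenvalues of $\Hb$, which are the nonzero eigenvalues of the mean network $P^\T QP$, lie in $[\kappa^2\Lambda,\Lambda]$.

Let $\M(g)$ be the set of models that satisfy Assumptions~\ref{a2} and~\ref{a3} and have $\gap(\Hb)\ge g$. We seek the minimax error
\[
\R(g)=\inf_{\hat\pi}\ \sup_{\M(g)}\ \E\|\hat\pi(\At)-\pi\|_1 .
\]
A fixed irreducible matrix $Q/\rho$ has a gap of order $\Lambda$. The class $\M(0)$ imposes no gap.

\section{Estimating Group Average Controllability: Upper Bounds}\label{sec:upper}

We first reduce the Gramian to a $K\times K$ matrix. For a symmetric matrix $J$ and a vector $b\ge0$, define
\[
\Gamma(J)=\epsilon\big((\epsilon+\lambda_1(J))I-J\big)^{-1},\qquad
\mu(J,b)=\frac{b+\diag\Gamma(J)}{\|b\|_1+\tr\Gamma(J)} .
\]
The matrix $\Gamma(J)$ is positive definite with top eigenvalue $1$. With $\bar\lambda=\lambda_1(\Hb)$, put
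\begin{equation}\label{eq:Vb}
V=\frac1{\bar\lambda}\Diag\Big(\sum_ln_lQ_{kl}(1-Q_{kl})\Big)_{k\le K},\qquad
b_k=\frac{2\epsilon n_k}{\bar\lambda^3}\sum_ln_lQ_{kl}.
\end{equation}
Then $\|V\|=O(1)$ and $\|b\|_1=O(1/(n\rho^2))=o(1)$. Finally, let $U=P^\T N^{-1/2}$ and $H=U^\T AU$. The matrix $H$ contains the normalized \emph{realized} edge counts between communities.

\begin{lemma}[\textbf{Reduction to communities}]\label{lem:red}
Suppose that $Q$ satisfies Assumption~\ref{a2} and that $n_k\ge\kappa n$ for all $k$. Let $\mu=\mu(H+V,b)$, and let $k(u)$ be the community of node $u$. Then
\[
\E\sum_u\Big|\frac{F_{uu}}{\tr F}-\frac{\mu_{k(u)}}{n_{k(u)}}\Big|\le\frac C{\sqrt\Lambda},
\qquad\text{and hence}\qquad
\E\|\pi-r\Phi N^{-1}\mu\|_1\le\frac C{\sqrt\Lambda}.
\]
\end{lemma}

The lemma requires no gap. It suggests the following estimator, which uses only $\At$, $K$, $r$ and $\epsilon$.

\medskip\noindent\textbf{Algorithm 1.}
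\begin{enumerate}
\item Let $\hat Z\in\mathbb R^{m\times K}$ contain the top $K$ orthonormal eigenvectors of $\At$. Select a set $\mathcal S$ of $K$ rows by successive projection: choose the longest row, project all rows orthogonally to it, and repeat.
\item Round each entry of $\hat Z\hat Z_{\mathcal S}^{-1}$ to the nearest element of $\{0,1/r,\dots,1\}$. Call the result $\hat\Phi$.
\item Set $\hat N=r\Diag(\hat\Phi^\T\mathbf 1)$, $\hat Q=\hat\Phi^+\At(\hat\Phi^+)^\T$ and $\hat H=\hat N^{1/2}\hat Q\hat N^{1/2}$. Compute $\hat V$ and $\hat b$ from these by \eqref{eq:Vb}.
\item Return $\hat\pi=r\hat\Phi\hat N^{-1}\mu(\hat H+\hat V,\hat b)$. If any step is undefined, return the uniform vector.
\end{enumerate}

\begin{thm}[\textbf{Upper bounds for every gap}]\label{thm:up}
For every $g\ge0$ and every model in $\M(g)$, Algorithm 1 satisfies
\[
\E\|\hat\pi-\pi\|_1\le\frac{C\nu}{1+g}+\frac C{\sqrt\Lambda}.
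\]
Moreover, there is a constant $C_*$ such that, if $m\rho\ge C_*\log n$, then
\[
\E\|\hat\pi-\pi\|_1\le\frac{C\sqrt{\rho\omega}}{1+g}+\frac C{\sqrt\Lambda}.
\]
\end{thm}

The two bounds have a simple interpretation. The data reveal the composition of each group to within about $\sqrt{\log n/(m\rho)}$ nodes. Miscounting one node in every group can move an eigenvalue by about $m\rho$. The product of these two quantities is $\nu$. Once the uncertainty falls below one node, rounding removes it. What remains is that an edge between two mixed groups cannot be attributed to a community.

\section{Estimating Group Average Controllability: Lower Bounds}\label{sec:lower}

We now show that both sources of error affect every estimator.

\begin{thm}[\textbf{Lower bound from hidden overlap}]\label{thm:coarse}
There is a constant $c_*>0$ such that, if $m\rho\le c_*\log n$ and $0\le g\le\Lambda/(16K^2)$, then
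\[
\R(g)\ge c\min\Big\{1,\frac{\nu}{1+g}\Big\}-\frac C{\sqrt\Lambda}.
\]
\end{thm}

The construction starts from two tied modules and perfect synchronization. Within the first module, we relabel a small fraction of the nodes in each group of one community. We then adjust $Q$ so that the expected counts between groups are unchanged. The added heterogeneity raises the leading eigenvalue of this module and breaks the tie. One randomly chosen group is left pure, which maintains Assumption~\ref{a3} and cannot be detected. If $g>0$, all connection probabilities in these models are positive.

\begin{thm}[\textbf{Lower bound with known parameters}]\label{thm:oracle}
Let $1\le t\le r/2$ be an integer and let $0\le g\le\Lambda/(16K^2)$. There is a model in $\M(g)$ with $\omega\asymp t/r$ in which every estimator, even one given $Q$, $P$ and $W$, satisfies
\[
\E\|\hat\pi(\At)-\pi\|_1\ge\frac{c\sqrt{\rho\omega}}{1+g}-\frac C{\sqrt\Lambda}.
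\]
\end{thm}

The synchronization term thus enters through its square root, whereas it enters linearly in \cite[Theorem 1]{GADD}. Now take $t=\lfloor r/2\rfloor$ and note that $\nu\sqrt\Lambda\ge\rho\sqrt n\to\infty$. In the following ranges of $g$ the additive terms are absorbed, and the three theorems match.

\begin{cor}[\textbf{Minimax rate}]\label{cor}
Under Assumptions \ref{a1}--\ref{a3},
\[
\R(g)\asymp
\begin{cases}
\min\Big\{1,\dfrac{\sqrt{m\rho\log n}}{1+g}\Big\}&\text{if } m\rho\le c_*\log n\text{ and }0\le g\le c\rho\sqrt{nm\log n},\\[3mm]
\dfrac{\sqrt\rho}{1+g}&\text{if } m\rho\ge C_*\log n\text{ and }0\le g\le c\rho\sqrt n.
\end{cases}
\]
\end{cor}

Suppose that $g$ is bounded and $\rho\to0$. Uniform consistency is possible if $m\rho\log n\to0$, and also if $m\rho\ge C_*\log n$. It is impossible throughout the band
\[
1/\log n\le m\rho\le c_*\log n .
\]
This does not conflict with the fact that a finer summary determines a coarser one, because merging groups can destroy the pure groups. If $\rho$ is bounded below, Theorem~\ref{thm:oracle} excludes uniform consistency for every $m$, even when each group has only two nodes.

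Our last result explains the roles of the correction $V$ and of full coverage.

\begin{prop}[\textbf{Two obstacles under perfect synchronization}]\label{prop}
Let $\rho\to0$. There is a model in $\M(0)$ with $\omega=0$ and the following properties.
\begin{enumerate}
\item[(a)] The profile $\bar\pi$ of the mean network $P^\T QP$ satisfies $\E\|\bar\pi-\pi\|_1\ge c$.
\item[(b)] If $\lceil1/\rho\rceil$ unmeasured nodes of unknown community are added, every estimator has worst-case error at least $c$.
\end{enumerate}
\end{prop}

The learning-based method of \cite{GADD} is a plug-in estimate of $\bar\pi$. By (a), that approach fails on $\M(0)$ even with exact parameters. In the same model, Algorithm 1 has error $O(\Lambda^{-1/2})$ once $m\rho\ge C_*\log n$.

\section{Conclusion and Future work}

We determined the minimax error of coarse controllability estimation for weakly coupled, well-conditioned block models, in the two regimes of Corollary~\ref{cor}. Without a spectral gap, one pure group per community does not suffice at intermediate resolutions, and knowledge of all parameters does not suffice in dense networks. We have not located the jump inside the window $c_*\log n<m\rho<C_*\log n$. Our bounds also do not match for gaps larger than those in the corollary, where the additive term $\Lambda^{-1/2}$ dominates. The case $K=2$ and the case of growing $K$ are not treated here.

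\appendix
\section{Appendix}

We use the Weyl and Davis--Kahan inequalities, together with the following results.

\medskip\noindent\textbf{Useful facts.}
\begin{enumerate}
\item[(F1)] \cite[Theorem 5.2]{LR} If the edges are independent with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|A-\E A\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$.
\item[(F2)] \cite[Theorem 1.4]{Tropp} Let $X_j$ be independent centered symmetric $d\times d$ matrices with $\|X_j\|\le B$ and $\|\sum_j\E X_j^2\|\le\sigma^2$. Then $\mathbb P(\|\sum_jX_j\|\ge z)\le2d\exp(-z^2/(2\sigma^2+2Bz/3))$.
\item[(F3)] \cite[Theorem 3]{GV} Let $\hat Z=\Phi T+R$, where $\Phi$ is row-stochastic and contains the rows of $I_K$, and $T$ is invertible with bounded condition number. Suppose that every row of $R$ has norm at most $\zeta\|T\|$, with $\zeta$ sufficiently small. Then successive projection returns $\mathcal S$ with $\|\hat Z_{\mathcal S}-T\|\le C\zeta\|T\|$, up to the order of the rows.
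\end{enumerate}

Write $E=A-\E A$ and $E'=A-U\Hb U^\T$. The difference $E'-E$ is a deterministic diagonal matrix of norm at most $\rho$. By independence of the edges, all fixed vectors $x,y$ satisfy
\begin{equation}\label{eq:var}
\E(x^\T E'y)^2\le C\rho\|x\|^2\|y\|^2 .\qquad\text{In particular,}\quad\E\|H-\Hb\|^2\le C\rho .
\end{equation}

\subsection{Lemma and proof: Stability of the community shares}

\begin{lemma}\label{lem:lip}
For symmetric $K\times K$ matrices $J,J'$ and vectors $b,b'\ge0$,
\[
\|\mu(J,b)-\mu(J',b')\|_1\le\frac{C\|J-J'\|}{1+\gap(J)}+2\|b-b'\|_1 .
\]
\end{lemma}

\begin{proof}
Normalization is $2$-Lipschitz in $\ell_1$ on nonnegative vectors of mass at least $1$. It therefore suffices to bound $\|\Gamma(J)-\Gamma(J')\|$. Put $\delta=\|J-J'\|$ and $\gamma=\gap(J)$. The resolvent identity gives the bound $2\delta/\epsilon$, which settles the case $\gamma\le1$. If $\gamma>1$ and $\delta\ge\gamma/4$, the trivial bound $1$ suffices.

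In the remaining case, the top eigenprojections $\Pi$ and $\Pi'$ of $J$ and $J'$ differ by $O(\delta/\gamma)$. We have
\[
\Gamma(J)=\epsilon\big((\epsilon+\lambda_1(J))I-J+\gamma\Pi\big)^{-1}+\frac\gamma{\epsilon+\gamma}\Pi ,
\]
and the same identity holds for $J'$ and $\Pi'$ with the same $\gamma$. The two inverted matrices are at least $(\gamma/2)I$ and differ by $O(\delta)$. Hence $\|\Gamma(J)-\Gamma(J')\|=O(\delta/\gamma)$.
\end{proof}

Since $\|V\|=O(1)$, we have $1+\gap(\Hb+V)\ge c(1+g)$ on $\M(g)$. Lemma~\ref{lem:lip} and \eqref{eq:var} then give
\begin{equation}\label{eq:mean}
\E\|\mu(H+V,b)-\mu(\Hb+V,b)\|_1\le C\sqrt\rho/(1+g).
\end{equation}

\subsection{Proof of Lemma \ref{lem:red}}

We work on the event $\|E'\|\le C\sqrt\Lambda$. By (F1), its complement contributes $O(1/n)$. Put $\lambda=\lambda_1(A)=\bar\lambda+O(\sqrt\Lambda)$ and $s=\lambda+\epsilon$.

\emph{Step 1: a Schur complement.} Complete $U$ to an orthogonal matrix $[U,U_\perp]$. In this basis, $A$ has blocks $H$, $A_{21}=U_\perp^\T E'U$ and $A_{22}=U_\perp^\T E'U_\perp$. The last two have norm $O(\sqrt\Lambda)$. For $z\ge\lambda$, let $\Sigma(z)=A_{21}^\T(zI-A_{22})^{-1}A_{21}$, and put $J=H+\Sigma(\lambda)$.

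The matrix $\lambda I-A$ is positive semidefinite and singular, and so is its Schur complement $\lambda I-J$. Thus $\lambda=\lambda_1(J)$. Since $\|\Sigma(s)-\Sigma(\lambda)\|=O(1/\Lambda)$,
\begin{equation}\label{eq:schur}
\epsilon U^\T(sI-A)^{-1}U=\epsilon(sI-H-\Sigma(s))^{-1}=\Gamma(J)+O(1/\Lambda).
\end{equation}

\emph{Step 2: the diagonal of $F$.} The matrix $A$ has $K$ eigenvalues in $[c\Lambda,\lambda]$, and its other eigenvalues are $O(\sqrt\Lambda)$. The projection $\Pi$ onto the first $K$ eigenvectors satisfies $\|\Pi-UU^\T\|=O(\Lambda^{-1/2})$.

We have $F=f(A)$ with $f(x)=x^2/(s^2-x^2)$. At the $K$ large eigenvalues, $f(x)-x^2/s^2=s/(2(s-x))+O(1)$. At each of the others, $f(x)-x^2/s^2=O(\Lambda^{-2})$. Since $n\le\Lambda^2$, it follows, with errors in trace norm, that
\[
\frac{2\epsilon}sF=\frac{2\epsilon}{s^3}A^2+\epsilon\Pi(sI-A)^{-1}\Pi+O(\Lambda^{-1})
=\frac{2\epsilon}{s^3}A^2+U\Gamma(J)U^\T+O(\Lambda^{-1/2}).
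\]
The second equality uses \eqref{eq:schur}, the bound $\epsilon\|(sI-A)^{-1}\|\le1$, and the fact that both projections have rank $K$.

The trace norm bounds the $\ell_1$ norm of the diagonal. For a node $u$ in community $k$, we have $(U\Gamma(J)U^\T)_{uu}=\Gamma(J)_{kk}/n_k$. Also, $(A^2)_{uu}$ is the degree of $u$, whose mean distance from $\sum_ln_lQ_{kl}$ is $O(\sqrt\Lambda)$. Replacing $2\epsilon s^{-3}(A^2)_{uu}$ by $b_k/n_k$ for all $u$ therefore costs $O(n\Lambda^{-5/2})=O(\Lambda^{-1/2})$ in expectation. After normalization, this proves the lemma with $J$ in place of $H+V$.

\emph{Step 3: the variance correction.} Expanding $(\lambda I-A_{22})^{-1}$ gives
\[
\Sigma(\lambda)=\frac{A_{21}^\T A_{21}}{\bar\lambda}+O(\Lambda^{-1/2})
=\frac{U^\T E^2U-(H-\Hb)^2}{\bar\lambda}+O(\Lambda^{-1/2}).
\]
The unconditional mean of $U^\T E^2U$ is $\bar\lambda V+O(1)$. Each of its entries is a linear combination, with coefficients $O(1/n)$, of two kinds of terms. There are $O(n^2)$ independent squares $E_{uv}^2$, each of variance $O(\rho)$. There are also $O(n^3)$ products of two distinct centered edges. These products are mutually orthogonal and have variance at most $\rho^2$. Hence each entry has variance $O(\rho+n\rho^2)=O(\Lambda)$.

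Together with \eqref{eq:var}, this shows that $\|J-H-V\|$ has expectation $O(\Lambda^{-1/2})$ on our event. Lemma~\ref{lem:lip} proves the first claim. Summing over each group proves the second. \qed

\subsection{Proof of Theorem \ref{thm:up}}

\emph{Step 1: memberships.} Write $r\At=r\Phi Q\Phi^\T+G$, where $G=rWE'W^\T$. The first term has rank $K$, and its nonzero eigenvalues are positive and of order $\Lambda$. Its range has the orthonormal basis $Z=\Phi(\Phi^\T\Phi)^{-1/2}$, whose entries are $O(m^{-1/2})$.

Up to a diagonal matrix of norm at most $\rho$, the matrix $G$ is a sum over node pairs of independent centered matrices. Each has norm at most $2/r$, and the variance parameter is $O(m\rho)$. Similarly, each entry of $GZ$ has variance $O(\rho)$ and summands of size $O(1/(r\sqrt m))$. Since $(\log n)/r\le\nu$, fact (F2) gives
\[
\|G\|\le C\nu,\qquad\|GZ\|_{\max}\le C\nu/\sqrt m
\]
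with probability $1-O(1/n)$. We work on this event. Note that $\nu/\Lambda\to0$.

By Davis--Kahan, $\|\hat Z-Z\Omega\|\le C\nu/\Lambda$ for some orthogonal matrix $\Omega$. Let $\hat L$ be the diagonal matrix of the top $K$ eigenvalues of $r\At$. Then $\hat Z=\Phi T+R$, where
\[
T=rQ\Phi^\T\hat Z\hat L^{-1},\qquad R=\big(GZ\Omega+G(\hat Z-Z\Omega)\big)\hat L^{-1}.
\]
All singular values of $T$ have order $m^{-1/2}$. Hence (F3) applies with
\[
\zeta=C\Big(\frac\nu\Lambda+\frac{\sqrt m\,\nu^2}{\Lambda^2}\Big),\qquad\text{where}\qquad
\frac{\sqrt m\,\nu^2}{\Lambda^2}=\frac{\sqrt m\log n}{r\Lambda}\le\frac1{r\log n}.
\]
After relabeling the communities, $\|\hat Z\hat Z_{\mathcal S}^{-1}-\Phi\|_{\max}\le C\nu/\Lambda+o(1/r)$. The entries of $\Phi$ lie on the rounding grid. Rounding therefore removes any error below $1/(2r)$ and at most doubles any other error. Consequently,
\begin{equation}\label{eq:phi}
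\|\hat\Phi-\Phi\|_{\max}\le\frac{C\nu}\Lambda=\frac Cr\sqrt{\frac{\log n}{m\rho}} .
\end{equation}

\emph{Step 2: the first bound.} By \eqref{eq:phi}, both $\hat\Phi^+\Phi$ and $\hat NN^{-1}$ equal $I+O(\nu/\Lambda)$, and $\|\hat\Phi^+\|=O(m^{-1/2})$. Hence $\|\hat Q-Q\|=O(\rho\nu/\Lambda)$ and $\|\hat H-\Hb\|=O(\nu)$. It follows that $\hat b\ge0$ and that $\hat V-V$ and $\hat b-b$ are $O(\nu/\Lambda)$. Each column of $r\hat\Phi\hat N^{-1}-r\Phi N^{-1}$ also has $\ell_1$ norm $O(\nu/\Lambda)$. Since $g\le\Lambda$ and $\sqrt\rho\le\nu$, Lemmas~\ref{lem:red} and~\ref{lem:lip} and \eqref{eq:mean} give the first bound.

\emph{Step 3: the second bound.} If $m\rho\ge C_*\log n$ with $C_*$ large, then \eqref{eq:phi} forces $\hat\Phi=\Phi$, and so $\hat N=N$. Thus $\hat H=\tilde U^\T A\tilde U$ for the deterministic matrix $\tilde U=W^\T(\Phi^+)^\T N^{1/2}$. We have $\tilde U^\T U=I$ and $WW^\T=I/r$. Therefore
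\[
\|\tilde U-U\|_F^2=\tr\big[(N/n-\Phi^\T\Phi/m)(\Phi^\T\Phi/m)^{-1}\big]\le C\omega .
\]
Moreover,
\[
\tilde U^\T A\tilde U-H=(\tilde U-U)^\T E'\tilde U+U^\T E'(\tilde U-U).
\]
By \eqref{eq:var}, the norm of this matrix has second moment $O(\rho\omega)$.

Weyl's inequality gives $1+g\le C(1+\gap(H+V))(1+\|H-\Hb\|)$. In addition, $\hat V-V$ and $\hat b-b$ are now $O(\|\hat H-\Hb\|/\Lambda)$. By Lemma~\ref{lem:lip},
\[
\|\mu(\hat H+\hat V,\hat b)-\mu(H+V,b)\|_1\le
\frac{C(1+\|H-\Hb\|)\|\hat H-H\|}{1+g}+\frac{C\|\hat H-\Hb\|}\Lambda .
\]
The Cauchy--Schwarz inequality, \eqref{eq:var} and Lemma~\ref{lem:red} give the second bound. \qed

\subsection{Lemma and proof: Two competing modules}

Fix $0\le g\le\Lambda/(16K^2)$. A superscript $\circ$ denotes the leading $(K-1)\times(K-1)$ block of a matrix. For $h\in\mathbb R$, call $J$ an \emph{$h$-matrix} if
\[
J=\begin{pmatrix}J^\circ&gx\\gx^\T&\lambda_1(J^\circ)+2h\end{pmatrix},\qquad\gap(J^\circ)\ge\frac\Lambda{8K^2},
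\]
where $x$ is a top unit eigenvector of $J^\circ$.

\begin{lemma}\label{lem:two}
Fix a constant $C_0$ and a nonzero vector $b\ge0$ with $\|b\|_1=o(1)$. There is a function $\psi:\mathbb R\to[0,1]$ such that every $h$-matrix $J$ satisfies $\gap(J)\ge2g$ and $\mu_K(J,b)=\psi(h)+O(1/\Lambda)$. Uniformly in $h$,
\begin{equation}\label{eq:psi}
\psi(h)=\psi_0(h)+o(1),\qquad\psi_0(h)=\frac12+\frac h{2(\epsilon+\sqrt{h^2+g^2})}.
\end{equation}
Furthermore, for $|h|\le C_0$ and all $h'$,
\begin{equation}\label{eq:sep}
|\psi(h)-\psi(h')|\ge c\min\{1,|h-h'|/(1+g)\},
\end{equation}
where $c$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Put $\ell=\sqrt{h^2+g^2}$. The span of $(x,0)$ and $e_K$ is invariant under $J$, with eigenvalues $\lambda_1(J^\circ)+h\pm\ell$. The other eigenvalues lie at least $\Lambda/(8K^2)$ below the top one. This gives the bound on the gap. Inverting the $2\times2$ block gives
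\[
\Gamma(J)_{KK}=\frac{\epsilon+\ell+h}{\epsilon+2\ell},\qquad
\tr\Gamma(J)=q(h)+O(1/\Lambda),\qquad q(h)=1+\frac\epsilon{\epsilon+2\ell}.
\]
We may therefore take $\psi=(1-\beta)\psi_0+\beta b_K/\|b\|_1$, where $\beta(h)=\|b\|_1/(\|b\|_1+q(h))=o(1)$. This proves \eqref{eq:psi}.

Let $\delta$ denote the minimum in \eqref{eq:sep}. Then $|\beta(h)-\beta(h')|\le C\|b\|_1\delta$. The derivative of $\psi_0$ is $(\epsilon+g^2/\ell)/(2(\epsilon+\ell)^2)$, where $g^2/\ell$ is read as $0$ if $g=0$. It is positive everywhere, and it is at least $c/(1+g)$ on $[-C_0-1-g,\,C_0+1+g]$. Hence $|\psi_0(h)-\psi_0(h')|\ge c\delta$, and \eqref{eq:sep} follows.
\end{proof}

\subsection{Lemma and proof: Poisson-binomial and binomial counts}

The next estimate is a form of the Krawtchouk expansion of Roos \cite{Roos}. We include a proof.

\begin{lemma}\label{lem:pb}
Let $0<p\le1/2$, and let $\mathsf P$ be the law of a sum of $L$ independent Bernoulli variables with means $p+a_1,\dots,p+a_L$. Put
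\[
S_1=\sum_ia_i,\qquad S_2=\sum_ia_i^2,\qquad u=\frac{S_1^2}{Lp},\qquad v=\frac{S_2}{Lp}.
\]
If $u+v$ is smaller than an absolute constant, then $\chi^2(\mathsf P\,\|\,\mathrm{Bin}(L,p))\le C(u+v^2)$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_L$ be independent standardized Bernoulli$(p)$ variables. The likelihood ratio of the full vector is $\prod_i(1+a_iy_i/\sqrt{p(1-p)})$. Conditioning on the sum replaces a product of $j$ distinct $y_i$ by the average of all $\binom Lj$ such products. These products are orthonormal. Hence
\[
\chi^2=\sum_{j=1}^L\frac{\sigma_j^2}{\binom Lj(p(1-p))^j},
\]
where $\sigma_j$ is the coefficient of $z^j$ in $\prod_i(1+a_iz)$. The first term is at most $2u$.

The inequality $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ gives $|\prod_i(1+a_iz)|\le\exp(|S_1||z|+S_2|z|^2/2)$. Cauchy's estimate on the circle $|z|^{-1}=|S_1|/j+\sqrt{S_2/j}$ yields $\sigma_j^2\le(2e^3(S_1^2+S_2)/j)^j$. Since $\binom Lj\ge(L/j)^j$, the $j$-th term is at most $(4e^3(u+v))^j$. Summing over $j\ge2$ completes the proof.
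\end{proof}

\subsection{Proof of Theorem \ref{thm:coarse}}

\emph{Step 1: a synchronized model.} Split the groups into classes $\mathcal I_1,\dots,\mathcal I_K$ of sizes $m/K+O(1)$. In \emph{model $0$}, community $k$ is the union of the groups in $\mathcal I_k$. Parameters without a model subscript refer to this model. Set
\[
Q^\circ=\frac\rho{4K}\big(\mathbf 1\mathbf 1^\T+I+e_1e_1^\T\big).
\]
The matrix in parentheses has top eigenvalue $\xi\in[K,K+1]$, and its other eigenvalues lie in $[1,2]$. The first two entries of its Perron vector have ratio $(\xi-1)/(\xi-2)$. Let $\lambda^\circ$ and $x$ be the Perron eigenvalue and unit Perron vector of $\Hb^\circ$. Since $n_k=(1+o(1))n/K$, the entries of $x$ are bounded below, and
\begin{equation}\label{eq:het}
\big(x_1/\sqrt{n_1}-x_2/\sqrt{n_2}\big)^2\ge c/n .
\end{equation}
For $k<K$, set $Q_{kK}=Q_{Kk}=gx_k/\sqrt{n_kn_K}$. Choose $Q_{KK}\in[\rho/8,\rho/2]$ so that
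\begin{equation}\label{eq:tie}
(\Hb+V)_{KK}=\lambda_1(\Hb^\circ+V^\circ).
\end{equation}
This is possible by the intermediate value theorem. Indeed, $V$ is bounded and continuous in $Q_{KK}$, and $K\lambda^\circ/\Lambda\in[1/4-o(1),1/3+o(1)]$.

\emph{Step 2: the alternatives.} Let $c_1\le1$ be a small constant, to be chosen in Step 4, and put
\[
c_*=c_1^2,\qquad t=\big\lfloor c_1\sqrt{\log n/(m\rho)}\big\rfloor\ge1,\qquad\tau=t/r .
\]
Then $\tau\Lambda\asymp\nu$ and $\tau\le(\log n)/\Lambda$. In \emph{model $*$}, move $t$ nodes of each group in $\mathcal I_1$ to community $2$, and use the connection matrix
\[
Q_*=T^{-1}QT^{-\T},\qquad T=I+\tau e_1(e_2-e_1)^\T .
\]
Then $\Phi_*=\Phi T$, so
\begin{equation}\label{eq:same}
\Phi_*Q_*\Phi_*^\T=\Phi Q\Phi^\T .
\end{equation}
Rows $1$ and $2$ of $Q$ are comparable entry by entry. Hence $(Q_*)_{kl}=(1+O(\tau))Q_{kl}$ for all $k,l$.

For $i\in\mathcal I_1$, \emph{model $i$} uses $Q_*$ and the same relabeling, except that group $i$ is left pure. Models $0$ and $i$ satisfy Assumptions~\ref{a2} and~\ref{a3} when $\kappa$ is small in terms of $K$. The matrix $\Hb$ is an $h$-matrix for some $h$. The Perron vector of $\Hb_i^\circ$ is $x+O(\tau)$, and the off-diagonal column of $\Hb_i$ is $gx+O(g\tau)$. So $\Hb_i$ is within $O(g\tau)$ of an $h$-matrix. By Lemma~\ref{lem:two} and Weyl's inequality, models $0$ and $i$ belong to $\M(g)$.

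\emph{Step 3: the targets are separated.} Direct multiplication gives
\[
T^{-\T}N_*T^{-1}=N+\frac{n_1\tau}{1-\tau}(e_1-e_2)(e_1-e_2)^\T .
\]
The matrix $\Hb_*^\circ$ has the same eigenvalues as $(Q^\circ)^{1/2}(T^{-\T}N_*T^{-1})^\circ(Q^\circ)^{1/2}$. Evaluate the latter on the unit vector $(Q^\circ)^{1/2}(N^\circ)^{1/2}x/\sqrt{\lambda^\circ}$. By \eqref{eq:het},
\[
\lambda_1(\Hb_*^\circ)\ge\lambda^\circ+n_1\tau\lambda^\circ\big(x_1/\sqrt{n_1}-x_2/\sqrt{n_2}\big)^2\ge\lambda^\circ+c\tau\Lambda .
\]
The same bound holds in model $i$, with a smaller $c$, because $\|\Hb_i-\Hb_*\|=O(t\rho)=O(\tau\Lambda/m)$.

The leading block has a gap of order $\Lambda$. Perturbation of its top eigenvalue therefore gives
\begin{equation}\label{eq:pert}
\lambda_1(\Hb^\circ+V^\circ)=\lambda^\circ+x^\T V^\circ x+O(1/\Lambda),
\end{equation}
and likewise in model $i$. Between models $0$ and $i$, the quantities $x$, $V$ and $b$ change by $O(\tau)$, and $\Hb_{KK}$ does not change. Also $\tau+1/\Lambda=o(\nu)$. By \eqref{eq:tie}, the matrix $\Hb+V$ is within $O(g/\Lambda)$ of a $0$-matrix. The matrix $\Hb_i+V_i$ is within $O(g(\tau+1/\Lambda))$ of an $h_1$-matrix, where $h_1\le-c\nu$ does not depend on $i$.

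In all these models, community $K$ is the union of the groups in $\mathcal I_K$. Let $Y=\sum_{j\in\mathcal I_K}\pi_j$, and define $\psi$ using the vector $b$ of model $0$. Lemmas~\ref{lem:red}--\ref{lem:two} and \eqref{eq:mean} give
\begin{equation}\label{eq:target}
\E_0|Y-\psi(0)|+\E_i|Y-\psi(h_1)|\le\frac{C\sqrt\rho}{1+g}+\frac C{\sqrt\Lambda},\qquad
|\psi(0)-\psi(h_1)|\ge c\min\Big\{1,\frac\nu{1+g}\Big\}.
\end{equation}

\emph{Step 4: the data are indistinguishable.} The observation is equivalent to the independent edge counts $X_{jl}$, $j\le l$, between and within groups. In model $0$, the count $X_{jl}$ is $\mathrm{Bin}(L,p)$ for some $p\le\rho$, with $L=r^2$ or $L=\binom r2$. Counts with $p=0$ vanish in all models and can be ignored.

In model $i$, we apply Lemma~\ref{lem:pb}. The perturbations $a$ are $O(p)$ on the $O(\tau L)$ pairs that contain a relabeled node, and $O(\tau p)$ on the other pairs. Hence
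\[
v\le C\tau\rho,\qquad u\le Ct^2\rho\le C(\log n)/m=o(1).
\]
If $i\notin\{j,l\}$, then \eqref{eq:same} gives more. For $j\ne l$ we have $S_1=0$. For $j=l$, only the absence of loops changes the mean, and $S_1=O(r\tau p)$. The divergence $\chi^2_{jl}(i)$ of $X_{jl}$ in model $i$ from model $0$ therefore satisfies
\[
\chi^2_{jl}(i)\le C\cdot
\begin{cases}
t^2\rho&\text{if }i\in\{j,l\},\\
\tau^2\rho&\text{if }j=l\ne i,\\
\tau^2\rho^2&\text{otherwise},
\end{cases}
\]
where $C$ does not depend on $c_1$.

Let $\mathcal L_i$ be the likelihood ratio of $\At$ in model $i$ with respect to model $0$. By independence and Cauchy--Schwarz,
\[
\E_0\mathcal L_i\mathcal L_{i'}\le\exp\sum_{j\le l}\sqrt{\chi^2_{jl}(i)\,\chi^2_{jl}(i')} .
\]
Put $\eta=m\tau\rho\le(\log^2n)/\Lambda=o(1)$. For $i\ne i'$, the exponent is at most
\[
C\big(\eta^2+\tau\eta+\eta t\sqrt\rho+t^2\rho\big)=o(1).
\]
For $i=i'$, it is at most $Cmt^2\rho+o(1)\le Cc_1^2\log n+o(1)$. Choose $c_1$ so that $Cc_1^2\le\alpha/2$. Let $\bar{\mathbb P}$ be the uniform mixture of the laws of $\At$ over $i\in\mathcal I_1$. Then
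\[
\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le o(1)+Cn^{\alpha/2}/m=o(1).
\]

\emph{Step 5: conclusion.} The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero. For any estimator, $\hat Y=\sum_{j\in\mathcal I_K}\hat\pi_j$ therefore satisfies
\[
\E_0|\hat Y-\psi(0)|+\bar\E|\hat Y-\psi(h_1)|\ge(1-o(1))\,|\psi(0)-\psi(h_1)| .
\]
Here $\rho\le(\log n)/m\to0$ and $\sqrt\rho=o(\nu)$. So the term $\sqrt\rho/(1+g)$ in \eqref{eq:target} is negligible compared with the separation. Since $|\hat Y-Y|\le\|\hat\pi-\pi\|_1$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Let $m_1=\lfloor m/(2K)\rfloor$. Give each of the communities $1$ and $K$ exactly $m_1$ pure groups. Add a class $\mathcal I$ of $m_1$ groups, each with $r-t$ nodes in community $1$ and $t$ nodes in community $K$. Add a class $\mathcal I'$ of $m_1$ groups with these two numbers exchanged. The remaining groups are pure and are divided as evenly as possible among the other communities. Thus $n_1=n_K=2m_1r$, and $\omega=(2m_1/m)(t/r)(1-t/r)\asymp t/r$.

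Set $Q_{11}=Q_{KK}=\rho$, $Q_{1K}=Q_{K1}=g/n_1$, and $Q_{kk}=\rho/2$ for $1<k<K$. All other entries are zero. Then $\Hb$ is a $0$-matrix, the model belongs to $\M(g)$, and $V_{11}=V_{KK}$.

Replace the entries $(1,K)$ and $(K,1)$ of $H+V$ by $g$. By \eqref{eq:var}, except with probability $O(\Lambda^{-2})$, the result is an $h$-matrix with
\[
h=\frac{H_{KK}-H_{11}}2=\frac{\#\{\text{edges inside community }K\}-\#\{\text{edges inside community }1\}}{n_1}.
\]
We have $\E|H_{1K}-g|\le\sqrt{g/n_1}$. By Lemma~\ref{lem:lip}, the replacement changes $\mu$ by $O(n^{-1/2})$ in expectation. Let $Y$ be twice the mass that $\pi$ gives to the pure groups of community $K$, and define $\hat Y$ from $\hat\pi$ in the same way. These groups contain half of the community. Lemmas~\ref{lem:red} and~\ref{lem:two} thus give
\begin{equation}\label{eq:Y}
\E|Y-\psi(h)|\le C/\sqrt\Lambda .
\end{equation}

Consider groups $i\in\mathcal I$ and $j\in\mathcal I'$. Among the node pairs between them, exactly $t(r-t)$ lie inside community $1$, and exactly $t(r-t)$ lie inside community $K$. Match these two sets of pairs and exchange their edge indicators. Do this for all such $i$ and $j$. The exchange preserves both the law of $A$ and the value of $\At$. If $h'$ denotes the new value of $h$, then
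\begin{equation}\label{eq:swap}
2\,\E|\hat Y-\psi(h)|\ge\E|\psi(h)-\psi(h')| .
\end{equation}

The variable $n_1(h-h')/2$ is a sum of $m_1^2t(r-t)$ independent differences of two Bernoulli$(\rho)$ variables. Its variance is $\sigma^2\asymp n^2\rho\omega$, which tends to infinity. Its fourth moment is at most $3\sigma^4+\sigma^2$. By the Paley--Zygmund inequality, $|h-h'|\ge c\sqrt{\rho\omega}$ with probability at least some constant $c_2>0$. Since $\E h^2\le C\rho$, there is a constant $C_0$ with $\mathbb P(|h|>C_0)\le c_2/2$.

By \eqref{eq:sep}, the right side of \eqref{eq:swap} is therefore at least $c\sqrt{\rho\omega}/(1+g)$. Combining this with \eqref{eq:Y} and $|\hat Y-Y|\le2\|\hat\pi-\pi\|_1$ proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop}}

Use model $0$ from the proof of Theorem~\ref{thm:coarse}, with $g=0$. Its construction places no restriction on $m\rho$. By \eqref{eq:tie}, the matrix $\Hb+V$ is a $0$-matrix. Since $\rho\to0$, Lemma~\ref{lem:red}, \eqref{eq:mean} and \eqref{eq:psi} show that the mass of $\pi$ on community $K$ tends to $1/2$ in $L^1$.

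(a) Since $P^\T QP=U\Hb U^\T$, the expansion of $f$ in the proof of Lemma~\ref{lem:red} gives $\bar\pi=r\Phi N^{-1}\mu(\Hb,0)+O(1/\Lambda)$ in $\ell_1$. By \eqref{eq:tie} and \eqref{eq:pert}, $\Hb$ is an $h$-matrix with
\[
2h=x^\T V^\circ x-V_{KK}+o(1).
\]
We have $\bar\lambda/\lambda^\circ\to1$ and $V_{KK}\to1$. By \eqref{eq:het},
\[
\sum_{k,l<K}x_k^2n_lQ_{kl}-\lambda^\circ=\frac12\sum_{k,l<K}n_kn_lQ_{kl}\Big(\frac{x_k}{\sqrt{n_k}}-\frac{x_l}{\sqrt{n_l}}\Big)^2\ge c\Lambda .
\]
Hence $x^\T V^\circ x\ge1+c$, and $h$ is bounded below by a positive constant. The mass of $\bar\pi$ on community $K$ is $\psi_0(h)+o(1)\ge1/2+c$.

(b) Place the added nodes either all in community $K$ or all in community $1$. The law of $\At$ is the same in both cases, and $V$ changes by $o(1)$. In the first case, $\Hb_{KK}$ increases by at least $1/8$, so $\Hb+V$ is an $h$-matrix with $h\ge1/16-o(1)$. In the second case, $\lambda^\circ$ does not decrease, so \eqref{eq:pert} gives $h\le o(1)$.

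By the first bound of Lemma~\ref{lem:red}, the added nodes carry a vanishing share of $\tr F$. By \eqref{eq:mean} and \eqref{eq:psi}, the mass of $\pi$ on community $K$ is, in probability, at least $1/2+c$ in the first case and at most $1/2+o(1)$ in the second. Every estimator thus has error bounded below in one of the two cases. \qed

\begin{thebibliography}{99}\small
\bibitem{GADD} N.~Ghoroghchian, R.~Anguluri, G.~Dasarathy, and S.~C. Draper, ``Controllability of coarsely measured networked linear dynamical systems (extended version),'' arXiv:2206.10569, 2022.
\bibitem{SB} O.~Sporns and R.~F. Betzel, ``Modular brain networks,'' \emph{Annual Review of Psychology}, vol.~67, 2016.
\bibitem{GDD} N.~Ghoroghchian, G.~Dasarathy, and S.~C. Draper, ``Graph community detection from coarse measurements: Recovery conditions for the coarsened weighted stochastic block model,'' in \emph{AISTATS}, 2021.
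\bibitem{DW} A.~Davison and O.~G. Ward, ``Community detection from aggregated relational data: Identifiability and spectral recovery,'' arXiv:2610.03937, 2026.
\bibitem{Tseng} Y.-H. Tseng, ``Identifiable link probabilities from aggregated relational data: When does one network suffice?,'' arXiv:2609.07077, 2026.
\bibitem{MSC} X.~Mao, P.~Sarkar, and D.~Chakrabarti, ``Estimating mixed memberships with sharp eigenvector deviations,'' \emph{Journal of the American Statistical Association}, vol.~116, 2021.
\bibitem{PSU} M.~Panov, K.~Slavnov, and R.~Ushakov, ``Consistent estimation of mixed memberships with successive projections,'' in \emph{Complex Networks and Their Applications VI}, 2018.
\bibitem{GV} N.~Gillis and S.~A. Vavasis, ``Fast and robust recursive algorithms for separable nonnegative matrix factorization,'' \emph{IEEE Trans. on Pattern Analysis and Machine Intelligence}, vol.~36, 2014.
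\bibitem{NP} F.~Noskov and M.~Panov, ``Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition,'' arXiv:2307.14530, 2023.
\bibitem{IS} Y.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{FK} Z.~F\"uredi and J.~Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{Simon} B.~Simon, ``Semiclassical analysis of low lying eigenvalues. IV. The flea on the elephant,'' \emph{Journal of Functional Analysis}, vol.~63, 1985.
\bibitem{Das} K.~Dasaratha, ``Distributions of centrality on networks,'' \emph{Games and Economic Behavior}, vol.~122, 2020.
\bibitem{LR} J.~Lei and A.~Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Annals of Statistics}, vol.~43, 2015.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, vol.~12, 2012.
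\bibitem{Roos} B.~Roos, ``Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion,'' \emph{Theory of Probability and Its Applications}, vol.~45, 2001.
\end{thebibliography}

\end{document}
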